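# A short proof of duality for conic least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Malick showed that, in a Euclidean space, projecting onto the intersection of a closed convex cone and an affine subspace has an explicit concave dual with Lipschitz gradient, and that a dual solution, when one exists, yields the projection. We obtain these facts by completing one square in the Lagrangian. The proof needs no Moreau–Yosida theory, no bipolar theorem and no prior continuity property of the projection. Rademacher's theorem is quoted only for the supplementary claim that the gradient is differentiable almost everywhere.

The same estimate, combined with known BFGS potentials, shows that the primal iterates of Malick's algorithm (BFGS with Wolfe steps) converge whenever the problem is feasible. The Slater assumption is thus unnecessary for convergence.

**Key-words:** Conic least-squares, Lagrangian duality, projection onto a cone, BFGS method.

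## 1 Introduction, motivation

### 1.1 Projecting through the dual

This note concerns the nearest point in the intersection of a closed convex cone and an affine subspace. The method of Malick [Mal01, Mal04], surveyed in [HM11], attaches multipliers to the affine constraints only. It rests on a duality theorem in three parts: a formula for the dual function, the regularity of that function, and the recovery of the primal solution (Theorems 4.1, 4.2 and 5.2 of [Mal01]).

We have two goals:

1. to derive all three parts from a single inequality, itself proved from the definition of a nearest point;
2. to show, as a complement, that the convergence statement of [Mal01, Theorem 5.4] holds for every feasible problem.

Section 2 contains the one fact about cones that we need. Section 3 proves the duality theorem and compares the proof with earlier ones; a reader interested only in that theorem may stop there. Section 4 treats the algorithm, and Section 5 gives a semidefinite example with no dual solution.

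### 1.2 Notation

We work in a Euclidean space $\mathbb R^p$ and in $\mathbb R^m$ with its dot product. Both scalar products are written $\langle\cdot,\cdot\rangle$. The linear map $\mathcal A:\mathbb R^p\to\mathbb R^m$ has adjoint $\mathcal A^*$ and operator norm $\|\mathcal A\|$.

Throughout, $\mathcal K\subset\mathbb R^p$ is a nonempty closed convex cone, and $p_{\mathcal K}(z)$ is the point of $\mathcal K$ nearest to $z$. The polar cone and the half squared distance to it are
$$\mathcal K^\circ=\{s:\langle s,u\rangle\le 0\ \text{ for all }u\in\mathcal K\},\qquad d_{\mathcal K^\circ}(z)=\min_{s\in\mathcal K^\circ}\tfrac12\|z-s\|^2 .$$

### 1.3 The two problems

Given $c\in\mathbb R^p$ and $b\in\mathbb R^m$, put $f(u)=\frac12\|u-c\|^2$. The partial Lagrangian and the dual function are
$$L(u;y)=f(u)+\langle y,b-\mathcal Au\rangle,\qquad \theta(y)=\inf_{u\in\mathcal K}L(u;y).$$
We consider
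$$(\text{primal})\ \begin{cases}\min\ f(u)\\ u\in\mathcal K,\ \mathcal Au=b,\end{cases}\qquad\qquad(\text{dual})\ \begin{cases}\sup\ \theta(y)\\ y\in\mathbb R^m.\end{cases}$$
If the primal problem is feasible, it has a unique solution $x^*$. Nothing is assumed about the rank of $\mathcal A$ or the interior of $\mathcal K$.

## 2 Nearest points in a cone

The following classical observation is the first step of Moreau's decomposition [Mor62].

**Lemma 2.1** *Let $x=p_{\mathcal K}(z)$ and $q=z-x$. Then $q\in\mathcal K^\circ$ and $\langle q,x\rangle=0$.*

**Proof.** Let $v\in\mathcal K$ or $v=-x$. For $0<t\le1$ we have $x+tv\in\mathcal K$, so $\|q-tv\|^2\ge\|q\|^2$, that is, $2\langle q,v\rangle\le t\|v\|^2$. Hence $\langle q,v\rangle\le0$. Both $v=x$ and $v=-x$ are allowed. $\square$

## 3 Duality from one inequality

### 3.1 The theorem

**Theorem 3.1 (Malick)** *For $y\in\mathbb R^m$, set $x(y)=p_{\mathcal K}(c+\mathcal A^*y)$.*

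*(i) The point $x(y)$ is the unique minimizer of $L(\cdot\,;y)$ on $\mathcal K$, and*
$$\theta(y)=\tfrac12\|c\|^2+\langle b,y\rangle-\tfrac12\|x(y)\|^2=\tfrac12\|c\|^2+\langle b,y\rangle-d_{\mathcal K^\circ}(c+\mathcal A^*y).$$

*(ii) The function $\theta$ is concave and differentiable. Its gradient $\nabla\theta(y)=b-\mathcal Ax(y)$ is Lipschitz with constant $\|\mathcal A\|^2$, and is differentiable almost everywhere.*

*(iii) If $y^*$ maximizes $\theta$, then $x(y^*)$ is the primal solution, and the two optimal values are equal.*

**Proof.** (i) Write $c+\mathcal A^*y=x+q$ with $x=x(y)$, as in Lemma 2.1. Then $L(u;y)=\frac12\|c\|^2+\langle b,y\rangle+\frac12\|u\|^2-\langle x+q,u\rangle$. Complete the square around $x$:
$$L(u;y)=\Big[\tfrac12\|c\|^2+\langle b,y\rangle-\tfrac12\|x\|^2\Big]+\tfrac12\|u-x\|^2+\langle -q,u\rangle .$$
The last two terms are nonnegative on $\mathcal K$ and vanish at $u=x$. So $x$ is the unique minimizer, the bracket is $\theta(y)$, and
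$$\boxed{\,L(u;y)-\theta(y)\ \ge\ \tfrac12\|u-x(y)\|^2\quad\text{for all }u\in\mathcal K,\ y\in\mathbb R^m.\,}\tag{1}$$
For $s\in\mathcal K^\circ$ we have $\|x+q-s\|^2=\|x\|^2+\|q-s\|^2-2\langle x,s\rangle\ge\|x\|^2$, with equality at $s=q$. This gives the second formula.

(ii) As an infimum of affine functions, $\theta$ is concave. Given $y$ and $h$, put
$$x=x(y),\qquad d=x(y+h)-x,\qquad E=\theta(y)+\langle b-\mathcal Ax,h\rangle-\theta(y+h).$$
Since $L(u;y+h)=L(u;y)+\langle b-\mathcal Au,h\rangle$, the remainder $E$ can be written in two ways:
$$E=L(x;y+h)-\theta(y+h)=\langle\mathcal A^*h,d\rangle-\big[L(x+d;y)-\theta(y)\big].\tag{2}$$
Apply (1) to each, and then use $\|\mathcal A^*h-d\|^2\ge0$:
$$\tfrac12\|d\|^2\ \le\ E\ \le\ \langle\mathcal A^*h,d\rangle-\tfrac12\|d\|^2\ \le\ \tfrac12\|\mathcal A^*h\|^2 .\tag{3}$$
Thus $E=O(\|h\|^2)$, which says that $\theta$ is differentiable at $y$ with gradient $b-\mathcal Ax$. The two ends of (3) give $\|d\|\le\|\mathcal A^*h\|$, so
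$$\|\nabla\theta(y+h)-\nabla\theta(y)\|=\|\mathcal Ad\|\le\|\mathcal A\|^2\|h\|.$$
The last claim follows from Rademacher's theorem: a Lipschitz map $\mathbb R^m\to\mathbb R^m$ is differentiable outside a Lebesgue null set [RW98, Theorem 9.60].

(iii) The equation $\nabla\theta(y^*)=0$ says that $x(y^*)$ is feasible. On feasible points $L(\cdot\,;y^*)=f$. By (i), $x(y^*)$ is therefore the unique minimizer of $f$ among them, with value $\theta(y^*)$. $\square$

### 3.2 Comparison with earlier proofs

In [Mal01] the square is completed around $c+\mathcal A^*y$, which turns $\theta$ into a distance function. That function is rewritten by Moreau's theorem and differentiated by the theorem on Moreau–Yosida regularization [HUL93, Chap. XV, Theorem 4.1.4]. The gradient is identified through $\mathcal K^{\circ\circ}=\mathcal K$ and the chain rule, and it is Lipschitz because projections are nonexpansive. Weak duality then gives (iii). Completing the square around $x(y)$ instead produces the formula and inequality (1) together, and (1) replaces all the later steps.

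Other routes are known. For strongly convex problems, Nesterov [Nes05, Theorem 1] infers differentiability from the uniqueness of the inner optimizer, which uses the differentiation theorem for max-functions. He then proves the Lipschitz bound separately. Representations as in (iii) go back at least to [MU88, CDW90], and a recent treatment uses Fenchel–Rockafellar duality [PTZ26].

The most elementary earlier route we know keeps the scheme of [Mal01] and differentiates the squared distance by hand, as in [BC17, Proposition 12.30]; see also [Mor65]. We borrow from it the idea of bounding the remainder on both sides. That argument relies on the firm nonexpansiveness of the projection, proved beforehand, and the result must then be transferred to $\theta$. Here neither stage occurs: the middle of (3) gives differentiability, and its ends give the Lipschitz bound.

Inequality (1) itself is the familiar growth property of a strongly convex Lagrangian, used for instance in [NP14] to bound primal errors. The ingredients are thus classical, and the simplification lies in drawing the whole theorem from this one inequality. The appeal to Rademacher's theorem is the same as in [Mal01].

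## 4 The dual algorithm

In this section the primal problem is assumed feasible.

### 4.1 From dual values to primal points

Taking $u=x^*$ in (1) gives
$$\tfrac12\|x(y)-x^*\|^2\le f(x^*)-\theta(y)\qquad\text{for all }y\in\mathbb R^m.\tag{4}$$
So $\theta$ is bounded above, and $x(y_k)\to x^*$ as soon as $\theta(y_k)\to f(x^*)$. The multipliers $y_k$ need not be bounded.

### 4.2 Convergence for feasible problems

**Algorithm 4.1 (Conic dual algorithm of [Mal01])** *Choose $0<\alpha<\beta<1$, a point $y_0$ and a symmetric positive definite matrix $B_0$. For $k=0,1,\dots$:*

*(i) Compute $x_k=x(y_k)$ and $g_k=b-\mathcal Ax_k$. Stop if $g_k=0$.*

*(ii) Set $h_k=t_kB_k^{-1}g_k$ and $y_{k+1}=y_k+h_k$, where $t_k>0$ satisfies the Wolfe conditions*
$$\theta(y_{k+1})\ge\theta(y_k)+\alpha\langle g_k,h_k\rangle,\qquad\langle g_{k+1},h_k\rangle\le\beta\langle g_k,h_k\rangle .$$

*(iii) With $\gamma_k=g_k-g_{k+1}$, make the BFGS update*
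$$B_{k+1}=B_k-\frac{B_kh_kh_k^TB_k}{\langle B_kh_k,h_k\rangle}+\frac{\gamma_k\gamma_k^T}{\langle\gamma_k,h_k\rangle}.$$

A Wolfe step exists along any ascent direction of a $C^1$ function that is bounded above [NW06, Lemma 3.1]. We also recall the standard algebra of one step, dropping the index $k$ and writing $+$ for $k+1$. Suppose that $B$ is positive definite, and put
$$\delta=\langle g,h\rangle>0,\qquad\sigma=\langle\gamma,h\rangle\ge(1-\beta)\delta .$$
Since $Bh=tg$, the update reads
$$B_+=N+\frac{\gamma\gamma^T}{\sigma},\qquad\text{where } N=B-\frac t\delta\,gg^T\text{ satisfies } Nh=0.\tag{5}$$
In a basis that is orthonormal for $\langle B\cdot,\cdot\rangle$ and starts with $h/\sqrt{t\delta}$, the quadratic form of $B_+$ is $\langle\gamma,w\rangle^2/\sigma+w_2^2+\dots+w_m^2$. Hence $B_+$ is positive definite, so the algorithm is well defined, and
$$\frac{\det B_+}{\det B}=\frac{\sigma}{t\delta}\ge\frac{1-\beta}{t}.\tag{6}$$

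In [Mal01], convergence is deduced from Powell's theory of BFGS (see [Pow76]), with the Slater assumption serving to bound the multipliers. We argue directly, by adding two known potentials. One is the trace–determinant function of Byrd and Nocedal [BN89], handled as in [DJYZ26, Lemma 2.3]. The other is the energy $\langle By,y\rangle$, whose one-step identity and use in convergence proofs are in Xie [Xie26, Lemma 2]. What we add is estimate (7), which (3) supplies even when $(y_k)$ is unbounded. The final subsequence argument resembles that of Boyle and Dykstra [BD86].

**Theorem 4.2** *Assume that the primal problem is feasible. Then Algorithm 4.1 either stops with $x_k=x^*$, or satisfies $\theta(y_k)\to f(x^*)$ and $x_k\to x^*$.*

**Proof.** If $g_k=0$, then $y_k$ maximizes the concave function $\theta$, and Theorem 3.1(iii) applies. So assume that the run is infinite. The values $\theta(y_k)$ increase by at least $\alpha\delta_k$ at each step. By (4), it follows that $\delta_k\to0$ and that $R=\sup_k\|x_k-c\|$ is finite.

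*Step 1: a bound on the update.* Take $d=x_+-x$ and $E$ as in (2). Then $\gamma=\mathcal Ad$ and $\sigma=\langle\mathcal A^*h,d\rangle$, so (3) gives $\|d\|^2\le\sigma$ and $0\le E\le\sigma$. Also $E\le\delta$, because $\theta(y_+)\ge\theta(y)$. Hence $E\le\sqrt{\delta\sigma}$.

The first equality in (2) reads $E=f(x)-f(x_+)+\langle\gamma,y_+\rangle$, and $|f(x)-f(x_+)|\le R\|d\|$. Therefore $|\langle\gamma,y_+\rangle|\le(R+\sqrt\delta)\sqrt\sigma$, and
$$\|\gamma\|^2+\langle\gamma,y_+\rangle^2\le M\sigma,\qquad M=\|\mathcal A\|^2+\big(R+\sup_k\sqrt{\delta_k}\big)^2.\tag{7}$$

*Step 2: the potential.* Define
$$\Psi=\operatorname{tr}B-\log\det B+\langle By,y\rangle,\qquad\rho=\|g\|^2+\langle g,y\rangle^2>0 .$$
We have $\Psi>0$, because $\lambda>\log\lambda$ for each eigenvalue $\lambda$ of $B$. Since $Nh=0$, we have $\langle Ny_+,y_+\rangle=\langle Ny,y\rangle$. Then (5), (6) and (7) give
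$$\Psi_+-\Psi\ \le\ M-\frac{t\rho}{\delta}+\log\frac{t}{1-\beta}\ \le\ M+\log\frac{\delta}{(1-\beta)\rho},$$
where the last step uses $\log a\le a$ with $a=t\rho/\delta$. If $\liminf\rho_k>0$, the right-hand side tends to $-\infty$, which contradicts $\Psi_k>0$. So $\liminf\rho_k=0$.

*Step 3: the limit.* Choose a subsequence along which $\rho_k\to0$ and $x_k$ tends to some $\bar x\in\mathcal K$. Along it $g_k\to0$, so $\bar x$ is feasible, and
$$\theta(y_k)=f(x_k)+\langle g_k,y_k\rangle\longrightarrow f(\bar x)\ge f(x^*).$$
The full sequence $\theta(y_k)$ is increasing and bounded by $f(x^*)$, so it tends to $f(x^*)$. By (4), $x_k\to x^*$. $\square$

The algorithm is unchanged, and so is its cost. Each evaluation of $\theta$ and $\nabla\theta$ applies $\mathcal A^*$, $p_{\mathcal K}$ and $\mathcal A$ once. Each update, performed on $B_k^{-1}$, takes $O(m^2)$ operations.

## 5 Illustration: a semidefinite problem with no multiplier

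Let $\mathcal K$ be the cone of positive semidefinite matrices in the space of symmetric $2\times2$ matrices with the Frobenius product. Impose the single constraint $X_{11}=0$, and take
$$c=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\text{so that}\qquad c+\mathcal A^*y=\begin{bmatrix}y&1\\1&0\end{bmatrix}.$$
The feasible matrices are $\operatorname{Diag}(0,\tau)$ with $\tau\ge0$, so $x^*=0$.

For every $y$, the matrix $c+\mathcal A^*y$ has determinant $-1$. It therefore has a positive eigenvalue and lies outside $\mathcal K^\circ$. By Lemma 2.1, $x(y)\ne0$, so by Theorem 3.1(iii) the dual problem has no solution. Theorem 5.4 of [Mal01] does not cover this problem, whereas Theorem 4.2 shows that $x_k\to0$ for every choice of $y_0$, $B_0$ and Wolfe steps.
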